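# An Integrality Gap Above 5/4 for Individual and Joint Inequalities of the Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how close the cutting planes of Ferreira, Martin and Weismantel can come to the multiple knapsack polytope. We maximize nonnegative, knapsack-dependent profits; items may be left out and need not fit into every knapsack. For every fixed $t$, the valid inequalities on at most $t$ knapsacks can leave a gap arbitrarily close to an explicit constant $\Gamma$, where $1.2714<\Gamma\le1.273$. For $t=1$ this improves the lower bound $5/4$ of Feige and Vondrák for the configuration LP of the generalized assignment problem. If every item is at least as heavy as all lighter items together, we prove that $\Gamma$ is exactly the worst gap, for every $t$. Adding all lifted multiple cover inequalities still leaves gaps arbitrarily close to $3-\sqrt3>1.2679$.

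## 1 Introduction

Let $N$ be a set of items with weights $f_i>0$ and $M$ a set of knapsacks with capacities $F_k>0$. Putting item $i$ into knapsack $k$ earns a profit $c_{ik}\ge0$. We want to maximize $c^Tx$ over the *multiple knapsack polytope*

$$MK=\operatorname{conv}\Big\{x\in\{0,1\}^{N\times M}\ \Big|\ \sum_{i}f_ix_{ik}\le F_k\ (k\in M),\ \ \sum_kx_{ik}\le1\ (i\in N)\Big\}.$$

The inequalities of the second group are the *SOS constraints*. The *gap* of a relaxation $Q\supseteq MK$ is $\max_Qc^Tx\,/\max_{MK}c^Tx$.

Ferreira, Martin and Weismantel [FMW93] designed a cutting plane algorithm based on this polytope. It uses *individual* inequalities, which come from one knapsack, and *joint* inequalities. The joint inequalities that it separates are derived either from two knapsacks or from a set of knapsacks merged into one. Separation is heuristic, and joint inequalities are lifted only approximately. We ask what gap would remain if all inequalities of these kinds were available, and if "two" were replaced by any fixed number.

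The individual inequalities and the SOS constraints together yield the bound of the *configuration LP*. This bound has been studied for the generalized assignment problem, in which the weights may also depend on the knapsack. Its gap is at most $e/(e-1)$ [FGMS11]. Feige and Vondrák [FV06] lowered this slightly and gave an example with gap $5/4$, which is the largest we know of in the literature. Their example uses bins that choose between one large item and several small ones, as does the example for budgeted allocation in [KMNPS15]. We borrow this building block and nest it. For general packing programs, hulls of few rows are studied in [JSW23] and hulls of aggregated rows in [BDDMP18].

We show that the gap can exceed $5/4$ even with weights that do not depend on the knapsack, and even when the joint inequalities above are added. For a class of instances defined by the weights alone, we determine the worst gap exactly. On this class, joint inequalities on boundedly many knapsacks do not improve the worst case at all.

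Two conventions should be noted. The SOS constraints are inequalities here, as in the polyhedral part of [FMW93], whereas the code described there imposes equations. Moreover, we do not adopt the assumption of [FMW93] that $f_i\le F_k$ for all $i,k$. The variable of an item that does not fit is simply zero.

The paper is organized as follows. Section 2 defines the relaxations and the constant $\Gamma$ and states the results. In Section 3 we construct the instances and show that branching needs exponentially many nodes to reduce their gap. Section 4 contains the rounding procedure that proves the matching upper bound.

## 2 Relaxations of the Multiple Knapsack Polytope

For $J\subseteq M$ let $MK(J)$ be the polytope of the instance that has only the knapsacks in $J$. Let $SK(C)$ be the convex hull of the incidence vectors of the item sets of weight at most $C$. Both polytopes are down-monotone. We consider two relaxations.

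- $P_t$ is the set of all $x\ge0$ that satisfy the SOS constraints and whose restriction to $N\times J$ lies in $MK(J)$ whenever $|J|\le t$.
- $A$ is the set of all $x$ such that, for every $J\subseteq M$, the vector $x^J$ with $x^J_i=\sum_{k\in J}x_{ik}$ lies in $SK(\sum_{k\in J}F_k)$.

Thus $P_t$ satisfies every valid inequality whose support meets at most $t$ knapsacks, and $P_1$ is the projection of the configuration LP. The points of $A$ satisfy all multiple cover inequalities, together with all their liftings in the merged knapsack.

**Example 2.1** Take three knapsacks of capacities $1,3,6$. Take five items of weights $1,1,1,3,6$, whose profits are $1,1,1,2,2$ in every knapsack. Without the heaviest item the profit is at most 5. If that item is packed, it fills the largest knapsack, and the other two knapsacks earn at most 3. So the optimum is 5.

Now let each of the two larger knapsacks hold the item that fills it with probability $2/3$, and all lighter items with probability $1/3$. Let the smallest knapsack hold a random item of weight 1. The marginals form a point of $P_1$ of value $3+2+4/3$. Hence the gap is at least $19/15>5/4$.

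Repeating this pattern leads to the following constant. For a continuous function $\psi\ge0$ on $[0,1]$ put

$$(\Lambda\psi)(\ell)=\max_{0\le s\le1}\frac{s\,(\psi(s)+\ell-s)}{1+\psi(s)},\qquad 0\le\ell\le1 .$$

Let $\gamma_0=0$ and $\gamma_{n+1}=\Lambda\gamma_n$, and define

$$\Gamma=1+\lim_{n\to\infty}\gamma_n(1).$$

The first iterate gives $1+\gamma_1(1)=5/4$. We call an instance *tiered* if every item weighs at least as much as all strictly lighter items together. The capacities, the profits and the number of items of each weight are unrestricted.

**Theorem 2.2** *For every $t\ge1$, the supremum of the gap of $P_t$ over all tiered instances equals $\Gamma$. Moreover, $1.2714<\Gamma\le1.273$.*

**Theorem 2.3** *For every $t\ge1$, the supremum of the gap of $P_t\cap A$ over all tiered instances is at least $3-\sqrt3$.*

We first collect the properties of $\Gamma$. A *chain* is a sequence $1\ge\ell_0>\ell_1>\dots>\ell_d>0$, where $d\ge0$. Its *value* is the number $g_0$ obtained from

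$$g_d=0,\qquad g_j=\frac{\ell_{j+1}\,(g_{j+1}+\ell_j-\ell_{j+1})}{1+g_{j+1}} .\tag{2.1}$$

We will twice use the identity

$$1+\frac{s(h+\ell-s)}{1+h}=\ell+(1-\ell+s)\Big(1-\frac{s}{1+h}\Big).\tag{2.2}$$

**Lemma 2.4** *The functions $\gamma_n$ converge uniformly to a function $\gamma$ with $\Lambda\gamma=\gamma$. The supremum of the values of the chains with $\ell_0=1$ is $\Gamma-1$, and $1.2714<\Gamma\le1.273$.*

**Proof.** Since $\ell-s\le1$, the fraction defining $\Lambda$ is nondecreasing in $\psi(s)$. So $\Lambda$ is monotone. The function $\Lambda\psi$ is nonnegative, and it is 1-Lipschitz as a maximum of affine functions with slopes in $[0,1]$. If $\psi(s)\le s$ for all $s$, then $\Lambda\psi(\ell)\le\ell$. Hence the $\gamma_n$ increase and converge uniformly, and the limit is a fixed point.

By monotonicity, a chain has value at most $\gamma_d(\ell_0)$. Conversely, we show by induction on $n$ that $\gamma_n(\ell)$ is the value of a chain starting at $\ell$, for every $\ell>0$. For $n=0$ take $d=0$. Suppose that $\gamma_{n+1}(\ell)>\gamma_n(\ell)$, and let $s$ attain the maximum. Then $s>0$. Also $s<\ell$, because otherwise $\gamma_n(s)+\ell-s\le\gamma_n(\ell)$. So we can put $\ell$ in front of a chain of value $\gamma_n(s)$.

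The chain in Table 1 shows that $\Gamma>1.2714$.

| $j$ | 4 | 3 | 2 | 1 | 0 |
|---|---|---|---|---|---|
| $\ell_j$ | 0.09 | 0.18 | 0.33 | 0.6 | 1 |
| $g_j\ge$ | 0 | 0.0081 | 0.02822 | 0.09571 | 0.27144 |

Table 1: A chain and its value.

For the upper bound let $\psi(s)=\kappa s^2$ with $\kappa=0.273$. It suffices to show $\Lambda\psi\le\psi$, that is,

$$\kappa(1+\kappa s^2)\,\ell^2-s\ell+s^2(1-\kappa s)\ge0 .$$

The discriminant with respect to $\ell$ is $s^2\big[1-4\kappa\big(1-\kappa(s-s^2+\kappa s^3)\big)\big]$. On $[0,1]$ the cubic $s-s^2+\kappa s^3$ has its maximum at $s=0.7015\ldots$, and this maximum is below $0.304$. Since $4\kappa(1-0.304\kappa)>1$, the discriminant is not positive. ■

## 3 Instances with a Large Gap

### 3.1 The Construction

Fix a rational chain $1=\ell_0>\dots>\ell_d$ with $d\ge1$. Set $p_j=\ell_j-\ell_{j+1}$ for $j<d$, $p_d=0$, and $r_j=1-p_j$. Let $D\ge2$ be an integer for which all numbers $n_j=Dr_j/\ell_j$, $1\le j\le d$, are integers. We call the following instance a *tower*.

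**Knapsacks and items.** The knapsacks are the nodes of a complete $D$-ary tree, with the root on level 0 and the leaves on level $d$. Every knapsack has a *pool* of items. The pool of the root is a single item of level 0. Each group of $D$ siblings on level $j\ge1$ shares a pool of $n_j$ new items of level $j$. The *light items* of a knapsack are the items in the pools of its proper descendants.

**Weights.** Items of level $j$ have weight $W_j$. Here $W_d=D$, and for $j<d$ the number $W_j$ is the total weight of all items of levels greater than $j$. So the instance is tiered. A knapsack on level $j<d$ has capacity $W_j$. One item of its pool fills it, and its light items fit into it together. A leaf has capacity $2D-1$, so it holds at most one item.

**Profits.** An item of level $j$ has profit $w_j$ in each knapsack for which it is a pool item or a light item, and profit 0 elsewhere. Put $w_d=O_d=1$ and $V_d=0$, and for $j<d$ put

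$$O_j=V_j=n_{j+1}w_{j+1}+DV_{j+1},\qquad w_j=O_j-DO_{j+1}.$$

Then $V_j$ is the total profit of the light items of a knapsack on level $j$. All $w_j$ are positive, since $w_{d-1}=n_d-D>0$ and $w_j=n_{j+1}w_{j+1}$ for $j<d-1$.

**The fractional point.** For a knapsack $k$ on level $j$, let $x^*_{ik}=p_j$ for every light item $i$, and spread the amount $r_j$ evenly over its pool. All other entries are 0.

An item of level $h\ge1$ receives $Dr_h/n_h=\ell_h$ from the knapsacks sharing its pool. From their ancestors it receives $p_0+\dots+p_{h-1}=1-\ell_h$. So $x^*$ satisfies the SOS constraints.

**Lemma 3.1** *The optimum of the tower is $O_0$, and $c^Tx^*=(1+g_0)\,O_0$.*

**Proof.** We claim that the subtree of a knapsack $k$ on level $j$ earns at most $O_j$ in any feasible assignment. This is clear for a leaf. Let $j<d$. If $k$ holds an item of its pool, it holds nothing else, and by induction the subtree earns at most $w_j+DO_{j+1}=O_j$. Otherwise all profit in the subtree comes from light items of $k$, so it is at most $V_j=O_j$. The root attains $O_0$ by taking all its light items.

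Let $Z_j$ be the profit of $x^*$ in such a subtree. Within the subtree every light item of $k$ receives exactly $\ell_j$, so $Z_j=r_jw_j+\ell_jV_j$. Together with the definition of $n_{j+1}$ this gives $V_j=DZ_{j+1}/\ell_{j+1}$. Therefore $G_j=Z_j/O_j$ satisfies $G_d=1$ and

$$G_j=\ell_j+r_j\Big(1-\frac{DO_{j+1}}{V_j}\Big)=\ell_j+(1-\ell_j+\ell_{j+1})\Big(1-\frac{\ell_{j+1}}{G_{j+1}}\Big).$$

By (2.1) and (2.2), $G_j=1+g_j$. ■

### 3.2 Joint Inequalities on Few Knapsacks

A few knapsacks can use only a small part of a large pool. For this reason their inequalities do not detect the competition for it.

**Lemma 3.2** *Let $0<\varepsilon<1$. If $n_j\ge t/\varepsilon$ for all $j\ge1$, then $(1-\varepsilon)x^*\in P_t$.*

**Proof.** Let $|J|\le t$ and draw $U$ uniformly from $[0,1)$. Call a knapsack on level $j<d$ *open* if $\ell_{j+1}\le U<\ell_j$. Leaves are never open. The knapsacks of $J$ that are not open receive distinct, uniformly random items of their pools. Every open knapsack of $J$ then takes those of its light items that are still free. The open knapsacks lie on one level, so their sets of light items are disjoint and the assignment is feasible.

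A pool item $i$ is put into $k\in J$ with probability exactly $x^*_{ik}$. Given $U$, an item of level $h\ge1$ is used as a pool item with probability at most $t/n_h\le\varepsilon$. So a light item $i$ is put into $k$ with probability at least $(1-\varepsilon)x^*_{ik}$. The claim follows because $MK(J)$ is down-monotone. ■

The value of a chain depends continuously on its entries, so rational chains come arbitrarily close to $\Gamma-1$. Lemmas 3.1 and 3.2 therefore prove the lower bound in Theorem 2.2.

For a fixed chain and fixed $\varepsilon$ we need only $D=O(t)$. With the chain $(1,\frac23,\frac13)$, whose value is $4/15$, the gap thus stays above $1.26$ for some $t=\Omega(\sqrt{|M|})$.

### 3.3 Multiple Cover and Extended Cover Inequalities

Let $u\in(\frac12,1)$ be rational and consider the chain $(1,u,2u-1)$. Here $p_0=p_1=p:=1-u$ and $n_1=D$. By (2.1), the value of the chain is $2u(1-u)/(3-2u)$. This tends to $2-\sqrt3$ as $u\to(3-\sqrt3)/2$. Hence Theorem 2.3 follows from Lemmas 3.1 and 3.2 and the next lemma.

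**Lemma 3.3** *Let $0<\varepsilon<1$. For this chain and all sufficiently large $D$, we have $(1-\varepsilon)x^*\in A$.*

**Proof.** Let $J\subseteq M$ contain $a$ knapsacks of level 1 and $b$ leaves. Let $\xi$ be the contribution of these leaves to $(x^*)^J$. Its entries are at most $\min\{2u-1,\,b/D\}$, and they sum to $b$.

We first find a random set $Z$ of items of level 2, always of weight at most $b(2D-1)$, such that

$$p+u\Pr(i\in Z)\ge(1-\varepsilon)(p+\xi_i)\quad\text{for all items $i$ of level 2.}\tag{3.1}$$

If $b\le\varepsilon pD$, take $Z=\emptyset$. Otherwise note that $\xi/u$ has entries in $[0,1]$ and sum $b/u$. It is therefore the vector of marginals of a random set with at most $\lceil b/u\rceil$ elements. The weight of this set is at most $(b/u+1)D$. This does not exceed $b(2D-1)$, because $1/u+1/b+1/D\le2$ for large $D$.

We now give a random set that fits into the merged knapsack and whose marginals are at least $(1-\varepsilon)(x^*)^J$. If $J$ contains only leaves, take a random $b$-set with marginals $\xi$. The other cases are listed in Table 2, where random items are chosen uniformly.

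| Case | With probability $p$ | With probability $u$ |
|---|---|---|
| root in $J$, $a=0$ | all items of levels 1 and 2 | the root item and $Z$ |
| root not in $J$, $a\ge1$ | all items of level 2 | $a$ random items of level 1, and $Z$ |
| root in $J$, $a\ge1$ | all items of levels 1 and 2 | the root item, all items of level 2, and $a-1$ random items of level 1 |

Table 2: Packing the merged knapsack.

All these sets fit, by the choice of $W_0$ and $W_1$. In the first two cases the marginals are exact on levels 0 and 1, and (3.1) settles level 2. In the last case only the items of level 1 can fall short. They get $p+u(a-1)/D$ instead of $p+ua/D$, which suffices once $D\ge1/(\varepsilon p)$. ■

The extended cover inequalities of [FMW93] may involve many knapsacks, but they do not help either. Such an inequality reads

$$\sum_{i\in S}x_{ik}+\sum_{v}\sum_{i\in S\cup T_v}x_{ik_v}\le q-1,\qquad q=|S|+\sum_v|T_v| .$$

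Here the sets are disjoint, the knapsacks are distinct, $S$ is too heavy for $k$, and $T_v\cup\{i\}$ is too heavy for $k_v$ for every $i\in S$.

At $(1-\varepsilon)x^*$ the left side is at most $(1-\varepsilon)q$, so the inequality holds if $q\ge1/\varepsilon$. Otherwise fewer than $1/\varepsilon$ of the sets $T_v$ are nonempty. If $T_v$ is empty, no item of $S$ fits into $k_v$, and the corresponding terms vanish. The remaining inequality is covered by Lemma 3.2 when $t\ge1+1/\varepsilon$, which we may assume. So both theorems remain true if all extended cover inequalities are added.

### 3.4 Branching

The algorithm of [FMW93] branches on a variable $x_{ik}$ when it finds no further cuts. The *$Q$-bound* of a node of the branching tree is the maximum of $c^Tx$ over the points of $Q$ that respect the fixings at this node.

**Corollary 3.4** *Fix $t$, and let $(Q,\beta)$ be $(P_t,\,1.27)$ or $(P_t\cap A,\,1.26)$. There is a family of instances with $|N|\to\infty$ on which every branching tree whose leaves have $Q$-bound at most $\beta$ times the optimum has $2^{\Omega(|N|)}$ leaves.*

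**Proof.** Use the chain of Table 1 in the first case and $(1,\frac23,\frac13)$ in the second. In both cases $n_j\ge D$ for all $j\ge1$. Fix a tower and a point $\bar x=(1-\varepsilon)x^*\in Q$ of value $\beta'O_0$ with $\beta'>\beta$.

We define a random optimal solution of the tower. Choose $j\in\{0,\dots,d\}$ uniformly. All knapsacks on levels $0,\dots,j-1$ get distinct random items of their pools. Those on level $j$ take all their light items if $j<d$, and distinct random pool items if $j=d$. Since $O_h=w_h+DO_{h+1}$ for $h<d$, the profit is $O_0$. For some constant $\eta>0$, every variable of positive profit equals 1 with a probability in $[\eta,1-\eta]$. All other variables are 0.

Take $R$ copies of the tower, with profit 0 between different copies. The optimum is $RO_0$. Let $X$ consist of independent random solutions of the copies, and consider a leaf whose fixings $X$ respects. Call a copy *touched* if one of its variables of positive profit is fixed at this leaf.

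Replace $X$ by $\bar x$ on all untouched copies. The new point respects the fixings. It lies in $Q$, because the random packings for the different copies can be combined. Its value is at most $\beta RO_0$, so at least $\delta R$ copies are touched, where $\delta=(\beta'-\beta)/(\beta'-1)$. By independence, $X$ reaches any given leaf with probability at most $(1-\eta)^{\delta R}$. ■

## 4 A Rounding Procedure for Tiered Instances

Since $P_t\subseteq P_1$, it remains to prove the following statement. For a tiered instance and a point $x\in P_1$, there is a random feasible assignment with expected profit at least $c^Tx/\Gamma$.

We treat the items from heavy to light. A knapsack that has left room for a heavy item can take all lighter items. The main task is to limit the probability that several knapsacks fail to leave such room at the same time.

### 4.1 Slots and Gates

Let $N_1,N_2,\dots$ be the classes of items of equal weight, in order of decreasing weight. The *count vector* of a set $S$ is $(|S\cap N_j|)_j$. Let $(b_{kj})_j$ be the lexicographically largest count vector of a set that fits into knapsack $k$. A set fits into $k$ if and only if its count vector is lexicographically at most this one. Indeed, dropping one item makes room for all lighter items. (See [G16] for the relation between rapidly growing weights and lexicographic orders.)

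Give knapsack $k$ exactly $b_{kj}$ *slots* of class $j$, each of which can hold one item of $N_j$. Order the slots of $k$ by class, breaking ties arbitrarily. The *gate* of $k$ for class $j$ is its last slot of a class less than $j$, if there is one.

We may fill any slots of $k$, and add any further items of class $j$, called *extras*, provided that the gate for class $j$ exists and is empty. The result always fits. If no slot is empty, there are no extras. Otherwise consider the first class with an empty slot. There are no extras up to and including this class, so the count vector is lexicographically smaller than $(b_{kj})_j$.

Conversely, every set $S$ that fits arises in this way. If its count vector is $(b_{kj})_j$, fill all slots. Otherwise let $j_0$ be the first class with $|S\cap N_{j_0}|<b_{kj_0}$. Put the items of the classes up to $j_0$ into an initial segment of the slots, and declare all later items to be extras.

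Now write each vector $(x_{ik})_{i\in N}$ as a convex combination of sets that fit into $k$. We obtain the probability $z_{iv}$ that item $i$ is in slot $v$ and the probability $e_{ik}$ that it is an extra of $k$. They satisfy

$$x_{ik}=e_{ik}+\sum_{v\text{ slot of }k}z_{iv},\qquad z(v):=\sum_iz_{iv}\le1,\qquad z(i):=\sum_vz_{iv}\le1-\sum_ke_{ik}.$$

If $v$ is the gate of $k$ for the class of $i$, then

$$e_{ik}\le1-z(v).\tag{4.1}$$

If there is no such gate, then $e_{ik}=0$.

We fill the slots by the dependent rounding of Gandhi, Khuller, Parthasarathy and Srinivasan [GKPS06]. We include the argument for the form that we need.

**Lemma 4.1** *For every fractional matching $z$ between items and slots there is a random matching with marginals $z$ that fills each set $K$ of slots with probability at most $\prod_{v\in K}z(v)$.*

**Proof.** In the graph of fractional edges choose a cycle or, if there is none, a maximal path. Add $\delta$ and $-\delta$ alternately along it. Choose $\delta$ at random, with mean zero, from the positive and the negative value at which an edge first becomes integral.

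Only the degrees of the ends of a path change. Such an end has exactly one positive edge, so its degree stays at most 1. If both ends are slots, their degrees change by opposite amounts. Hence $\prod_{v\in K}z(v)$ is concave in $\delta$, and its expectation does not increase. Repeat this step until $z$ is integral. ■

### 4.2 A Concave Function

Let $\gamma$ be the fixed point from Lemma 2.4, and let $g=\gamma(1)=\Gamma-1$. For $0\le\ell\le1$ and $a\ge0$ define

$$y(\ell)=\frac{g}{1+\gamma(\ell)-\ell},\qquad \pi(\ell)=g+\ell\,y(\ell),\qquad \Phi(a)=\min_{0\le s\le1}\frac{a+s\,y(s)}{1+s}.$$

The function $y$ is positive and continuous, with $y(1)=1$ and $\pi(1)=\Gamma$.

**Lemma 4.2** *The function $\Phi$ is concave, nondecreasing and 1-Lipschitz, with $\Phi(0)=0$ and $\Phi(\Gamma)=1$. If $0\le p\le\ell\le1$ and $0\le a\le\pi(\ell)$, then*

$$(1-p)\,\Phi(a)\le\pi(\ell-p),\tag{4.2}$$

$$a-\ell\,\Phi(a)\le g.\tag{4.3}$$

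**Proof.** The function $\Phi$ is a minimum of affine functions with slopes in $[\frac12,1]$, and clearly $\Phi(0)=0$. Note that $1-s/(1+\gamma(s))=g/\pi(s)$. By (2.2), the equation $\Lambda\gamma=\gamma$ therefore says that

$$(1-\ell+s)\,y(\ell)\le\pi(s)\qquad\text{for all }\ell,s\in[0,1],\tag{4.4}$$

and that for every $\ell$ some $s$ gives equality. Inequality (4.4) can be rewritten as $(1+s)\,y(\ell)\le\pi(\ell)+s\,y(s)$. Hence $\Phi(\pi(\ell))=y(\ell)$, and in particular $\Phi(\Gamma)=1$.

The left sides of (4.2) and (4.3) are nondecreasing in $a$, so we may take $a=\pi(\ell)$. Then (4.2) is (4.4) with $s=\ell-p$, and (4.3) holds by the definition of $\pi$. ■

### 4.3 The Procedure

We work with the scaled measure $\mu=\Gamma\cdot\Pr$ on the finite space $\Omega$ of outcomes.

**Rounding procedure**

*Input:* A tiered instance and a point $x\in P_1$, with $z$ and $e$ as in Section 4.1.

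*Output:* A random feasible assignment.

For $j=1,2,\dots$ perform the following steps.

1. For each item $i\in N_j$, list the knapsacks that have a gate for class $j$ as $k_1,\dots,k_q$, in order of nonincreasing profit $c_{ik}$. Let $R_a$ be the event that the gates of $k_1,\dots,k_a$ are all filled. Put $R_0=\Omega$ and $R_{q+1}=\emptyset$. These events are determined by the earlier rounds.
2. On each layer $R_a\setminus R_{a+1}$ of positive measure set
$$\theta_i=\frac{\Phi(\mu(R_a))-\Phi(\mu(R_{a+1}))}{\mu(R_a)-\mu(R_{a+1})}\in[0,1].$$
3. Given the earlier rounds, fill the slots of class $j$ by applying Lemma 4.1 to the fractional matching $(\theta_iz_{iv})$.
4. Give each unmatched item of $N_j$, as an extra, to the first knapsack in its list whose gate is empty, if there is one.

The assignment is feasible by Section 4.1. By telescoping,

$$\int_{R_a}\theta_i\,d\mu=\Phi(\mu(R_a)),\qquad\text{and in particular}\qquad\int\theta_i\,d\mu=1.\tag{4.5}$$

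Moreover, every function $\psi:\Omega\to[0,1]$ satisfies

$$\int\psi\,\theta_i\,d\mu\le\Phi\Big(\int\psi\,d\mu\Big).\tag{4.6}$$

To see this, note that concavity makes $\theta_i$ nonincreasing from the innermost layer outwards. For a given value of $\int\psi\,d\mu$, the left side is thus largest when $\psi$ fills the layers in this order. The result is the piecewise linear interpolation of $\Phi$ at the points $\mu(R_a)$, which lies below $\Phi$.

**Lemma 4.3** *Let $K$ be a set of slots, and let numbers $0\le p_v\le1-z(v)$, $v\in K$, have sum $\sigma\le1$. Then the event $C_K$ that all slots of $K$ are filled satisfies $\mu(C_K)\le\pi(1-\sigma)$.*

**Proof.** We use induction on $|K|$. For $K=\emptyset$ both sides equal $\Gamma$. Otherwise let $K''$ consist of the slots of the last class that occurs in $K$, and let $K'=K\setminus K''$. Given the earlier rounds, a slot $v\in K''$ is filled with probability $\zeta_v=\sum_i\theta_iz_{iv}\le1$. By Lemma 4.1,

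$$\mu(C_K)\le\int\mathbf 1_{C_{K'}}\prod_{v\in K''}\zeta_v\,d\mu .$$

Suppose that $\psi$ takes values in $[0,1]$ and that $\int\psi\,d\mu\le\pi(\ell)$, where $p_v\le\ell\le1$. Then (4.6) and (4.2) give

$$\int\psi\,\zeta_v\,d\mu\le z(v)\,\Phi\Big(\int\psi\,d\mu\Big)\le\pi(\ell-p_v).$$

By induction we can start with $\psi=\mathbf 1_{C_{K'}}$ and $\ell=1-\sum_{v\in K'}p_v$. Multiplying by the factors $\zeta_v$ one at a time proves the claim. ■

**Proof of the upper bound in Theorem 2.2.** By (4.5), the event that item $i$ is put into slot $v$ has measure exactly $z_{iv}$.

It remains to consider the extras. Fix an item $i$ with list $k_1,\dots,k_q$, and fix $1\le a\le q$. Put

$$\sigma=e_{ik_1}+\dots+e_{ik_a},\qquad\ell=1-\sigma,\qquad\rho=\mu(R_a).$$

Then $z(i)\le\ell$. Different knapsacks have different gates, so (4.1) and Lemma 4.3 give $\rho\le\pi(\ell)$.

Item $i$ becomes an extra of one of $k_1,\dots,k_a$ exactly when it is unmatched and $R_a$ does not occur. By (4.5), the bound $\Phi(\rho)\le1$ and (4.3), this event has measure

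$$\int_{\Omega\setminus R_a}\big(1-z(i)\,\theta_i\big)\,d\mu=\Gamma-\rho-z(i)\big(1-\Phi(\rho)\big)\ \ge\ \Gamma-\ell-\big(\rho-\ell\,\Phi(\rho)\big)\ \ge\ \sigma .$$

Multiply this inequality by $c_{ik_a}-c_{ik_{a+1}}\ge0$, where $c_{ik_{q+1}}=0$, and sum over $a$. It follows that $\Gamma$ times the expected profit of $i$ as an extra is at least $\sum_kc_{ik}e_{ik}$. Adding the profit from the slots and summing over all items, we find that $\Gamma$ times the expected profit is at least $c^Tx$. ■

## 5 Conclusions

We have raised the lower bound on the gap of the configuration LP from $5/4$ to $\Gamma>1.2714$, using weights that do not depend on the knapsack. The same gap remains after all inequalities on a bounded number of knapsacks are added, and for tiered instances it is exact. The inequalities of merged knapsacks can lower it at best to $3-\sqrt3$. Thus better separation or lifting within these classes cannot guarantee a ratio below $1.2679$.

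Two questions remain open. We do not know whether the worst gap of $P_t\cap A$ on tiered instances is $3-\sqrt3$, $\Gamma$, or a number in between. Our upper bound also depends on the tiered weights, and we do not know whether arbitrary weights allow a gap larger than $\Gamma$.
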